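\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Distributed Platoon Control: Robust Privacy Beyond the Spacing Error Requires Secret-Key Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantization and noise injection are often proposed as lightweight substitutes for encryption in vehicle platoons. This paper determines how much position privacy any method can provide without the ability to establish a secret key. Let two vehicles have mean-square spacing error $\sigma^2$ along a trip, and fix a margin $\gamma>0$. Suppose that a passive eavesdropper with $k$ bits of arbitrary auxiliary information is unlikely to track their midpoint with clipped mean-square error at most $\sigma^2/4+\gamma$. We prove that, for large $k$, the vehicles can then extract $\Omega(k)$ secret key bits from that single trip by authenticated public discussion. Nothing is assumed about the dynamics, controller, sensors, channels, or statistics of the trip. The threshold is exact, since a deterministically quantized controller with private offsets attains it and admits no key. Conversely, against an eavesdropper who observes only the initial states and messages, $O(k)$ key bits give any prescribed privacy level without additional spacing error. The extraction protocol is built on the probabilistic quantizer. We also obtain the exact trade-off for a shift form of $(0,\delta)$-differential privacy under repeated trips, and a counterpart for bounded signals and computationally bounded eavesdroppers.
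\end{abstract}

\section{Introduction}
A platoon of connected and automated vehicles holds its formation by exchanging positions, velocities, and accelerations over a wireless network. Distributed controllers that stabilize the formation are known for a wide range of communication topologies~\cite{zheng}. The messages on which they rely also tell an eavesdropper where each vehicle is.

Encryption removes this leak, but it requires keys. Much effort has therefore gone into lighter alternatives, including injected noise~\cite{yazdani}, stochastic quantizers~\cite{liu}, inherent channel noise~\cite{ma}, and packet losses~\cite{tsiamis}. For platoons, Zhang, Li, and Lin~\cite{zhang} showed that a deterministic quantizer leaves infinitely many states consistent with each message. They also showed that one use of a probabilistic quantizer with step $\Delta$ is $(0,\zeta/\Delta)$-differentially private for inputs at distance $\zeta$. They stressed that privacy should survive auxiliary information, and they described the trade-off between privacy and control as $\Delta$ varies. Each of these works analyzes a particular mechanism. The question behind them remains: how much privacy can \emph{any} mechanism give over a whole trip, at a given spacing error, before it amounts to cryptography?

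One case is elementary. If two vehicles are conditionally independent given the eavesdropper's observations, her posterior variances for their positions add up to at most their mean-square spacing error. But radar, shared disturbances, and channel noise can all destroy conditional independence. Their effect is the subject of secret-key agreement by public discussion~\cite{maurer,ahlswede}. For independent samples from a known source, positivity of the key rate has sufficient conditions~\cite{maurerwolf} and a multi-letter characterization~\cite{gohari}. Some sources yield no key although the eavesdropper cannot process her data so as to make the parties conditionally independent~\cite{pauwels}, so the elementary argument does not cover all sources without a key. The single-sample protocol of~\cite{hayashi} uses the law of the source. Fuzzy extractors require that the eavesdropper cannot come as close to one party's signal as the other party does~\cite{fuller}. In the computational setting, sufficiently secret bit agreement implies key agreement~\cite{holenstein}, and so does nontrivial correlation of output bits, for infinitely many security parameters~\cite{haitner}.

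This paper answers the question for mean-square position error and passive eavesdroppers. Either the eavesdropper, helped by a few auxiliary bits, tracks the midpoint of two vehicles to within half of their root-mean-square spacing error, or the vehicles can extract a secret key from their own trajectories. The second alternative can hold even when the eavesdropper locates each vehicle more accurately than its neighbor does.

The contributions are as follows. First, we prove this alternative for a single trip with an arbitrary and unknown law (Theorems~\ref{thm:extract} and~\ref{thm:main}). The error is clipped at an arbitrary fixed level, and the key is extracted over an authenticated public channel. Its length is proportional to the number of auxiliary bits that the privacy withstands. Second, we show that the threshold is exact, and that a key of proportional length removes the trade-off against an eavesdropper who observes only initial states and messages (Theorem~\ref{thm:attain}). Third, we derive the exact price of a shift form of differential privacy when repeated trips yield no key (Corollary~\ref{cor:dp}). Finally, for bounded signals and a constant margin, we show that beating the threshold against polynomial-size eavesdroppers, without shared secrets, is equivalent to cryptographic key agreement (Theorem~\ref{thm:comp}).

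The proofs use several known tools: Maurer's repetition protocol~\cite{maurer} and its hypothesis-testing analysis~\cite{maurerwolf,gohari}, noisy preprocessing~\cite{renner}, decorrelation by revealing random samples~\cite{montanari}, and random Fourier features~\cite{rahimi}. To our knowledge, two ingredients are new. One is the observation that coarse probabilistic quantization turns the test for distilling a key into a comparison of two mean-square errors. It is a classical analogue of the variance test for entanglement in~\cite{duan}. The other is an argument that preserves this sharp threshold for a single trip without any independence.

Section~\ref{sec:model} formulates the problem. Section~\ref{sec:det} constructs controllers that attain the threshold, and Section~\ref{sec:prob} proves that exceeding it yields a key. Section~\ref{sec:num} gives examples, and Section~\ref{sec:conc} concludes.

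\textit{Notations:} For a signal $e$ on $[0,T]$ and a clipping level $R>0$, let
\[
\|e\|^2=\frac1T\int_0^T e^2dt,\qquad \|e\|_R^2=\frac1T\int_0^T\min\{e^2,R^2\}dt .
\]
Entropies are in bits, $h_2$ is the binary entropy function, and $\mathrm{TV}$ is total variation distance. Random functions are jointly measurable, and observations take values in standard Borel spaces.

\section{Modeling and Problem Description}\label{sec:model}

\subsection{Communication Topology and Vehicle Dynamics}
We use the model of~\cite{zhang}. The head vehicle has index $0$ and the followers have indices $1,\dots,N$. Let $m_{ij}=1$ if follower $i$ hears vehicle $j$, and $m_{ij}=0$ otherwise. Let $L$ be the Laplacian of the followers and $S=\mathrm{diag}(m_{10},\dots,m_{N0})$. The eigenvalues of $L+S$ are assumed real and positive, and the smallest is $\lambda_1$. The state $x_i=[p_i,v_i,a_i]^\top$ obeys
\[
\dot x_i=Ax_i+Bu_i,\quad
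A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&-1/\tau\end{bmatrix},\quad
B=\begin{bmatrix}0\\0\\1/\tau\end{bmatrix}.
\]
This model is needed only to construct mechanisms. The impossibility results do not use it.

Let $d_r$ be the desired gap, $d_i=[id_r,0,0]^\top$, and $q_i=p_i+id_r$. The spacing error of follower $i$ is $s_i=q_{i-1}-q_i$. For two disjoint nonempty groups of vehicles $\cA$ and $\cB$, let $q_\cA$ and $q_\cB$ be the averages of $q_i$ over each group, and put
\[
\bar q=(q_\cA+q_\cB)/2,\qquad s=q_\cA-q_\cB .
\]
The basic case is a pair of neighbors, for which $s=s_i$.

\subsection{Problem Formulation}
A \emph{mechanism} is any joint law of the trajectories on $[0,T]$ and of an observation $Z$ held by the eavesdropper. The observation may contain intercepted messages, her own measurements, and anything else. She knows the mechanism. Each vehicle knows its own trajectory, and vehicles in the same group may pool their data.

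\begin{definition}[$k$-Bit Attack]
A $k$-bit attack is a list of at most $2^k$ estimators, each a function of $Z$. It achieves a given accuracy if at least one of its estimates does.
\end{definition}

Equivalently, the eavesdropper receives $k$ bits of arbitrary auxiliary information and then outputs one estimate. This is the list formulation of secrecy of Schieler and Cuff~\cite{henchman}. It can be read as a quantitative version of the diversity notion in~\cite{zhang}.

\begin{definition}[Secret Key]
Two parties with private randomness exchange messages over an authenticated public channel and output $\mathsf K,\mathsf K'\in\{0,1\}^b$. Let $D$ consist of $Z$ and these messages. The \emph{defect} of the key is the total variation distance between $(\mathsf K,\mathsf K',D)$ and $(\mathsf K^*,\mathsf K^*,D)$, where $\mathsf K^*$ is uniform and independent of $D$.
\end{definition}

The problem is to find the largest estimation error that a mechanism can force on the eavesdropper, for a given spacing error, when the vehicles cannot obtain a key of small defect.

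\section{Deterministic Quantization}\label{sec:det}
This section shows what can be achieved with and without a key.

\subsection{Deterministic Quantizer for Platoon Control}
Let $\cQ_d$ round each coordinate to the nearest multiple of $\Delta$. Each vehicle runs a virtual copy $\dot\xi_i=A\xi_i+B\bar u_i$ with $\xi_i(0)=x_i(0)$, and broadcasts $\cQ_d(\xi_i)$ every $T_s$ seconds. We set $\bar u_0=0$. Between samples, the followers hold the input of~\cite{zhang},
\begin{equation}\label{eq:ctrl}
\bar u_i=K\sum_{j=0}^N m_{ij}\big(\cQ_d(\xi_j)+d_j-\cQ_d(\xi_i)-d_i\big).
\end{equation}
Here $K=B^\top P$, where $P>0$ and $PA+A^\top P-2\lambda_1PBB^\top P<0$.

\begin{lemma}\label{lem:stab}
For every sufficiently small $T_s$, there is a constant $C$ such that $\limsup_{t\to\infty}|\xi_i+d_i-\xi_0|\le C\Delta$ for all $i$ and $\Delta$.
\end{lemma}
\begin{IEEEproof}
The inequality for $P$ makes $A-\lambda BK$ Hurwitz for all $\lambda\ge\lambda_1$. Triangularizing $L+S$ shows that $A_c=I_N\otimes A-(L+S)\otimes BK$ is Hurwitz. The sampled tracking error has transition matrix $I+T_sA_c+O(T_s^2)$, which is Schur for small $T_s$. It is driven by quantization errors of size at most $\Delta/2$, which gives the bound at the sampling times. Between samples, the error is bounded by a constant times the sum of its last sampled size and $\Delta$.
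\end{IEEEproof}

Fix such a $T_s$. Let $\varphi$ be a smooth function supported inside $(0,1)$, with $\int\varphi^2=\Pi$ and $\varphi_*=\max|\varphi|$. Divide the trip into $b$ equal slots. On slot $j$, vehicle $i$ uses the offset
\[
\theta_i(t)=\chi_{ij}\,\varphi(bt/T-j+1),\qquad \chi_{ij}\in\{\pm1\}.
\]
Every vehicle, including the head, applies $u_i=\bar u_i+\ddot\theta_i+\tau\dddot\theta_i$. Then $x_i=\xi_i+[\theta_i,\dot\theta_i,\ddot\theta_i]^\top$. The extra input tends to zero as the slots become longer.

\subsection{Privacy Analysis}
\begin{theorem}\label{thm:attain}
Fix the initial states, $\gamma>0$, and $R\ge2\varphi_*$. Let $Z$ consist of the initial states and all broadcasts. There is $c_1>0$ such that, for small enough $\Delta$ and large enough $T$, the following hold for every $b$ and every $k$-bit attack with probability at least $1-2^{k+3}e^{-c_1b}$.

1) If all signs $\chi_{ij}$ are independent and uniform, then $\|s\|^2$ is within $\gamma$ of $\Pi(1/|\cA|+1/|\cB|)$, and every estimate $h$ satisfies $\|h-\bar q\|_R^2\ge\|s\|^2/4-\gamma$.

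2) If all vehicles use the same signs, taken from a uniform secret $b$-bit key, then $\|s\|^2\le\gamma$, and every estimate $h$ satisfies $\|h-\bar q\|_R^2\ge\Pi-\gamma$.

Moreover, in case 1), every $b'$-bit key between the two groups has defect at least $1-2^{-b'/2}$.
\end{theorem}
\begin{IEEEproof}
The virtual trajectories and $Z$ do not depend on the signs. Let $\theta$ be the offset of $\bar q$. On slot $j$, it equals the bump times a coefficient $w_j\in[-1,1]$, and the $w_j$ are independent with mean zero.

Subtract the virtual midpoint from an estimate and project the result onto $[-\varphi_*,\varphi_*]$. This does not increase the error, and it makes the clipping inactive. The resulting $h$ satisfies
\[
\|h-\theta\|^2\ge\|\theta\|^2-2\langle h,\theta\rangle .
\]
Here $\langle h,\theta\rangle=\sum_jc_jw_j$, with $|c_j|\le\varphi_*^2/b$. By Hoeffding's inequality, it exceeds $\gamma/8$ with probability at most $\exp(-\gamma^2b/(128\varphi_*^4))$. Take a union bound over the list.

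In case 2), $\|\theta\|^2=\Pi$ and the offsets cancel in $s$. In case 1), $\|\theta\|^2$ and the squared norm of the offset of $s$ are averages of $b$ bounded independent terms. Their means are $\frac{\Pi}{4}(1/|\cA|+1/|\cB|)$ and four times this value, and Hoeffding's inequality applies again. By Lemma~\ref{lem:stab}, the virtual part of $s$ has arbitrarily small norm for small $\Delta$ and large $T$. This proves 1) and 2).

In case 1), the data of the two groups are independent given $Z$. Public discussion preserves this property~\cite{maurer}. Given $D$, let $\pi$ and $\pi'$ be the laws of the two keys. The overlap of $\pi\otimes\pi'$ with the ideal law is
\[
\sum_{x}\min\{\pi(x)\pi'(x),2^{-b'}\}\le2^{-b'/2}\sum_x\sqrt{\pi(x)\pi'(x)},
\]
which is at most $2^{-b'/2}$.
\end{IEEEproof}

Since $\Pi$ is arbitrary, $O(k)$ key bits give any prescribed privacy level against $k$-bit attacks. Without a key, the construction reaches $\|s\|^2/4$. The next section shows that no mechanism does better.

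\section{Probabilistic Quantization}\label{sec:prob}

\subsection{Probabilistic Quantizer for Key Extraction}
Fix $\gamma\in(0,1]$, and put $\epsilon=\sqrt\gamma/4$ and $\eta=\epsilon^4$. Given $X,Y\in[-1,1]$, two parties independently draw signs $\alpha$ and $\beta$ with
\begin{equation}\label{eq:quant}
\Prob(\alpha=1)=\frac{1+\epsilon X}{2},\qquad \Prob(\beta=1)=\frac{1+\epsilon Y}{2}.
\end{equation}
This is the probabilistic quantizer of~\cite{zhang} with the coarse step $2/\epsilon$, applied to $X+1/\epsilon$ and $Y+1/\epsilon$.

Let $O$ be any observation that is independent of the quantizers' randomness. Define
\begin{gather*}
r_\pm=\Prob(\alpha=\beta=\pm1\mid O),\quad F=2\sqrt{r_+r_-},\\
d=\Prob(\alpha\ne\beta),\\
\Gamma=\E\big(X+Y-\E[X+Y\mid O]\big)^2-\E(X-Y)^2 .
\end{gather*}
The quantity $F$ measures the observer's confusion when the signs agree.

\begin{lemma}\label{lem:one}
If $\Gamma\ge\gamma/2$, then $\E F\ge d+\eta$.
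\end{lemma}
\begin{IEEEproof}
Let $w=\E[X+Y\mid O]$ and $v=\E[XY\mid O]$. Then $\Gamma=4\E v-\E w^2$, $d=(1-\epsilon^2\E v)/2$, and $r_\pm=(1\pm\epsilon w+\epsilon^2v)/4$. Hence
\[
F=\tfrac12\sqrt{(1+\epsilon^2v)^2-\epsilon^2w^2}\ge\tfrac12\sqrt{1+x},
\]
where $x=\epsilon^2(2v-w^2)$. Since $w^2\le2+2v$ and $v\le1$, we have $|x|\le2\epsilon^2$. The inequality $\sqrt{1+x}\ge1+x/2-x^2/2$, valid for $x\ge-1$, gives
\[
\E F-d\ge\epsilon^2\Gamma/4-\epsilon^4\ge2\epsilon^4-\epsilon^4=\eta .
\]
\end{IEEEproof}

The next lemma is the usual analysis of the repetition protocol~\cite{maurer,maurerwolf,gohari}, in a nonasymptotic form.

\begin{lemma}\label{lem:block}
Take $n$ independent copies $(\alpha_j,\beta_j,O_j)$, and consider any guess of $\alpha_1$ based on $(O_j,\alpha_1\alpha_j,\beta_1\beta_j)_{j\le n}$. With probability at least $\frac12(\E F)^ne^{-\sqrt n}$, the guess is wrong and $\alpha_j=\beta_j$ for all $j$.
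\end{lemma}
\begin{IEEEproof}
When all pairs agree, the products determine $(\alpha_j)$ only up to a global sign. The probability is therefore at least
\[
\frac12\sum_{\chi\in\{\pm1\}^n}\E\min\Big\{\prod_jr_{\chi_j}(O_j),\prod_jr_{-\chi_j}(O_j)\Big\}.
\]
Use $\min\{x,y\}=\sqrt{xy}\,e^{-|\ln(x/y)|/2}$. The expression becomes
\[
\tfrac12(\E F)^n\,\tilde\E\exp\Big(-\Big|\sum_j\chi_j\ell_j\Big|\Big),\quad \ell_j=\tfrac12\ln\frac{r_+(O_j)}{r_-(O_j)} .
\]
Under $\tilde\E$, the law of each $O_j$ is reweighted by $F/\E F$, and the $\chi_j$ are independent uniform signs. Since $\epsilon\le1/4$, we have $|\ell_j|\le\ln(5/3)<1$. Thus $\tilde\E|\sum_j\chi_j\ell_j|\le\sqrt n$, and Jensen's inequality finishes the proof.
\end{IEEEproof}

Choose $n\ge2$ such that $(1+\eta/4)^ne^{-\sqrt n}\ge2n+7$. Put $\kappa=4^{-n}$ and $\lambda(x)=h_2(x^n)$, which is increasing on $[0,0.7]$. For $1/4\le y\le0.7$, we have $\lambda(y)\le(2n+2)y^n$ and $\kappa\le y^n$. Therefore, for $1/4\le x\le1/2$,
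\begin{equation}\label{eq:n}
\begin{aligned}
(x+3\eta/4)^ne^{-\sqrt n}&\ge(2n+7)(x+\eta/2)^n\\
&\ge\lambda(x+\eta/2)+5\kappa .
\end{aligned}
\end{equation}

\subsection{Key Extraction From a Single Trip}
Let $(I,\mu)$ be a standard probability space. Two parties hold random functions $f,g:I\to[-1,1]$, and the eavesdropper holds $Z$. In this subsection, norms and inner products are those of $L^2(\mu)$. Call an estimate $h$ \emph{good} if
\[
\Gamma_h:=\|f+g-h\|^2-\|f-g\|^2\le\gamma .
\]
Let $p_k$ be the supremum, over $k$-bit attacks, of the probability that the list contains a good estimate.

\begin{theorem}\label{thm:extract}
There are $c>0$ and $k_0$, depending only on $\gamma$, with the following property. For each $k\ge k_0$, one protocol, depending only on $\gamma$, $k$, and $\mu$, produces a key of at least $ck$ bits with defect at most $p_k+e^{-ck}$ for every joint law of $(f,g,Z)$.
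\end{theorem}

\begin{IEEEproof}
Let $M=\lfloor k/(5n)\rfloor$. Throughout, $M$ is large in terms of $\gamma$, and constants in $\Omega(\cdot)$ depend only on $\gamma$.

\textbf{Step 1: The protocol.} The parties publicly draw $nM$ independent indices from $\mu$. At each index $t$, they apply~\eqref{eq:quant} to $f(t)$ and $g(t)$. A \emph{sample} is an index together with its two signs. The samples are arranged in $M$ blocks of length $n$.

In block $i$, the parties publish $(\alpha_{i1}\alpha_{ij})_j$ and $(\beta_{i1}\beta_{ij})_j$. Let $V_i$ consist of these two vectors and the indices of the block. If the vectors coincide, the parties set $U_i=\alpha_{i1}$ and $U_i'=\beta_{i1}$. Otherwise, they set $U_i=U_i'=1$. From $V=(V_i)$, they compute
\[
\hat d=\frac12-\frac12\Big(\max\Big\{0,\frac1M\sum_i\alpha_{i1}\alpha_{i2}\beta_{i1}\beta_{i2}\Big\}\Big)^{1/2},
\]
and they put $\hat x=\hat d+\eta/4$ and $r=\lceil M(\lambda(\hat x)+\kappa)\rceil$.

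Regard $U=(U_i)$ and $U'=(U_i')$ as vectors in $\mathbb F_2^M$. The first party publishes a uniformly random linear map into $\mathbb F_2^{r+\lfloor\kappa M\rfloor}$, together with the first $r$ bits of the image of $U$. The second party searches for a vector with these $r$ bits within Hamming distance $M\hat x^n$ of $U'$. The remaining $\lfloor\kappa M\rfloor$ bits of the image form the key.

\textbf{Step 2: Security outside an exceptional event.} Write $W=(f,g)$. Given $(W,Z)$, the samples are independent and identically distributed. The two signs of a sample differ with probability
\[
d_W=(1-\epsilon^2\langle f,g\rangle)/2\in[15/32,17/32].
\]
Also, $U_i\ne U_i'$ has probability $d_W^n$, and each summand in $\hat d$ has mean $(1-2d_W)^2$.

Let $G=-\log_2\Prob(U\mid V,Z)$, evaluated at the outcome, and let $\bar G=\E[G\mid W,Z]$. Given $Z$ and the indices, both the numerator and the denominator of $\Prob(U\mid V,Z)$ are averages over $W$ of products with one factor per block. Each factor lies in $[8^{-n},1]$, because every pair of signs has probability at least $9/64$. Changing one block therefore changes $G$ by at most $6n$. McDiarmid's inequality~\cite{mcdiarmid} gives
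\[
\Prob(G<\bar G-\kappa M/2\mid W,Z)\le e^{-\kappa^2M/(72n^2)} .
\]
Define the exceptional event
\[
\cE_0=\big\{d_W\le\tfrac12,\ \ \bar G<M\big(\lambda(d_W+\eta/2)+4\kappa\big)\big\}.
\]

Suppose that $d_W\le1/2$ and that $\cE_0$ does not occur. By the last bound and Hoeffding's inequality, the following hold except with conditional probability $e^{-\Omega(M)}$:
\begin{itemize}
\item $|\hat d-d_W|\le\eta/8$;
\item $U$ and $U'$ differ in at most $M(d_W+\eta/8)^n\le M\hat x^n$ places;
\item $G\ge M(\lambda(d_W+\eta/2)+7\kappa/2)\ge r+2\kappa M$.
\end{itemize}
Let $\cE_1$ be the event that all of these conditions hold. It is determined before the linear map is drawn.

The Hamming ball contains at most $2^{M\lambda(\hat x)}$ vectors. On $\cE_1$, decoding therefore fails with probability at most $2^{-\kappa M}$.

Next, $r$ is a function of $V$, and $\Prob(U=u,\cE_1\mid V,Z)\le2^{-r-2\kappa M}$ for every $u$. We use the leftover hash lemma~\cite{hill} in the following form. If all masses of a sub-probability law are at most $2^{-a}$, its image under a random linear map into $a'$ bits is within $2^{-(a-a')/2}$ of uniform, jointly with the map. On $\cE_1$, all $r+\lfloor\kappa M\rfloor$ output bits are thus within $2^{-\kappa M/2}$ of being uniform and independent of $V$, $Z$, and the map. Splitting the probability space into $\cE_1$ and its complement gives
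\begin{equation}\label{eq:defect}
\text{defect}\le\Prob\big(\cE_0\cup\{d_W>\tfrac12\}\big)+e^{-\Omega(M)} .
\end{equation}

\textbf{Step 3: An attack on any part of $\cE_0$.} Let $\cE\subseteq\cE_0$ be an event of positive probability, determined by $(W,Z)$, on which $x-\eta/4\le d_W\le x$ for some constant $x\le1/2$. We claim that some list of at most $2^{4nM}$ estimators contains a good estimate with probability at least $\gamma/10$, conditionally on $\cE$.

In this step, all probabilities and entropies are conditional on $\cE$. This does not change the law of the samples given $(W,Z)$. Extend the samples to an infinite sequence $(t_j,\alpha_j,\beta_j)$. Let $\cF_l$ be generated by $Z$ and the first $l$ samples, and put
\[
H_l=H(\alpha_{l+1},\beta_{l+1}\mid\cF_l,t_{l+1})\in[0,2].
\]
By exchangeability, $H_l$ is nonincreasing. Hence some $l\in\{nM,n(M+1),\dots,n(2M-1)\}$ satisfies $H_l-H_{l+n}\le2/M$.

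Given $\cF_l$, compare the law of the next $n$ samples with the product of its marginals. Each index is independent of all earlier variables. By the chain rule, the mean relative entropy between the two laws is
\[
\sum_{j=0}^{n-1}(H_l-H_{l+j})\le2n/M .
\]
By Pinsker's inequality, their mean total variation distance is at most $\sqrt{n/M}$.

Let $h(t)=\E[f(t)+g(t)\mid\cF_l]$, and suppose that $\E\Gamma_h\ge\gamma/2$. Apply Lemma~\ref{lem:one} to $X=f(t_{l+1})$, $Y=g(t_{l+1})$, and $O=(\cF_l,t_{l+1})$. It gives
\[
\E F\ge\E d_W+\eta\ge x+3\eta/4 .
\]
Form a block $(U_*,V_*)$ from the next $n$ samples. Apply Lemma~\ref{lem:block} to the product law given $\cF_l$, and average over $\cF_l$ using Jensen's inequality. Every guess of $U_*$ from $(\cF_l,V_*)$ then fails with probability at least
\[
\tfrac12(x+3\eta/4)^ne^{-\sqrt n}-\sqrt{n/M}.
\]
Since $h_2(p)\ge2p$ for $p\le1/2$, inequality~\eqref{eq:n} yields, for $M\ge4n/\kappa^2$,
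\[
H(U_*\mid\cF_l,V_*)\ge\lambda(x+\eta/2)+4\kappa .
\]

Now expand $H(U\mid V,Z)$ by the chain rule. In the term for $U_i$, condition further on all samples of the other blocks and on additional samples, $l$ in total. This can only decrease the term. By exchangeability,
\[
H(U\mid V,Z)\ge M\big(\lambda(x+\eta/2)+4\kappa\big).
\]
The variable $G$ is the logarithmic loss of a particular conditional law for $U$ given $(V,Z)$. Gibbs' inequality therefore gives $\E\bar G=\E G\ge H(U\mid V,Z)$. This contradicts $\cE\subseteq\cE_0$.

Thus $\E\Gamma_h<\gamma/2$. Since $\Gamma_h\ge-4$, the estimate $h$ is good with probability at least $\gamma/(8+2\gamma)\ge\gamma/10$. The indices $t_1,\dots,t_l$ are independent of $(W,Z)$, so we can fix them at values that retain this probability. Then $h$ depends only on $Z$ and on $2l\le4nM$ signs. Listing all values of these signs proves the claim.

\textbf{Step 4: Covering $\cE_0$.} Split $\cE_0$ into at most $1/\eta$ parts, on each of which $d_W$ lies in an interval of length $\eta/4$. In each part, apply Step 3 $M$ times, each time to the subevent on which no earlier list contains a good estimate. The remainder has total probability at most $(1-\gamma/10)^M$.

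Add the estimate $h=0$. It is good when $d_W>1/2$, because then $\Gamma_0=4\langle f,g\rangle<0$. The combined list has at most $1+M2^{4nM}/\eta\le2^k$ entries. Hence
\[
\Prob\big(\cE_0\cup\{d_W>\tfrac12\}\big)\le p_k+(1-\gamma/10)^M .
\]
Together with~\eqref{eq:defect}, this proves the theorem.
\end{IEEEproof}

\begin{remark}
The constant $c$ obtained here is very small, since $n$ is of order $\gamma^{-4}$ and $\kappa=4^{-n}$. The decoder also uses exhaustive search. The theorem identifies the resource that privacy requires, and it is not meant as a practical key exchange.
\end{remark}

\subsection{Trade-off Between Control and Privacy}
Positions are unbounded, so we first map them to bounded functions. Let $\omega$ be Gaussian with mean zero and variance $\ell^{-2}$, and let $\phi$ be an independent uniform phase. Following~\cite{rahimi}, define $\Psi(a)=\sqrt2\,\ell\cos(\omega a+\phi)$. We regard it as an element of $L^2(\omega,\phi)$, whose norm we write as $|\cdot|$. Direct computation gives
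\[
|\Psi(a)-\Psi(a')|^2=\rho(a-a'),\qquad|\Psi''(a)|=\sqrt3/\ell,
\]
where $\rho(x)=2\ell^2(1-e^{-x^2/(2\ell^2)})$ satisfies $x^2-x^4/(4\ell^2)\le\rho(x)\le x^2$.

\begin{lemma}\label{lem:unfold}
If $\ell\ge3R$, there is a measurable map $\hat a:L^2\to\mathbb R$ such that, for all $a$ and $w$,
\[
\min\{(a-\hat a(w))^2,R^2\}\le\min\{|\Psi(a)-w|^2,R^2\}+23R^3/\ell .
\]
\end{lemma}
\begin{IEEEproof}
Only points of $\mathcal C=\{a:|\Psi(a)-w|\le R\}$ need to be checked. Since $\rho(3R)>4R^2$, this closed set has diameter at most $3R$. If it is empty, put $\hat a=0$. Otherwise, let $\hat a$ be the smallest minimizer of $|\Psi(\cdot)-w|$. Then $\Psi'(\hat a)$ is orthogonal to $w-\Psi(\hat a)$. For $a\in\mathcal C$, Taylor's formula gives
\begin{align*}
|\Psi(a)-w|^2&\ge\rho(a-\hat a)-2\langle\Psi(a)-\Psi(\hat a),w-\Psi(\hat a)\rangle\\
&\ge(a-\hat a)^2-\frac{81R^4}{4\ell^2}-\frac{9\sqrt3R^3}{\ell}.
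\end{align*}
The last two terms total at most $23R^3/\ell$.
\end{IEEEproof}

We can now state the main result. For $R,\gamma>0$, let $P_k$ be the supremum, over $k$-bit attacks, of the probability that some estimate $h$ satisfies
\begin{equation}\label{eq:main}
\|h-\bar q\|_R^2\le\tfrac14\|s\|^2+\gamma .
\end{equation}

\begin{theorem}\label{thm:main}
For all $R,\gamma>0$, there are $c>0$ and $k_0$, depending only on $R$ and $\gamma$, with the following property. For every $k\ge k_0$ and every trip length $T$, one protocol gives the groups $\cA$ and $\cB$ a key of at least $ck$ bits with defect at most $P_k+e^{-ck}$, under every mechanism.
\end{theorem}
\begin{IEEEproof}
Put $\ell=\max\{3R,50R^3/\gamma\}$ and $\gamma'=\min\{1,\gamma/\ell^2\}$. Apply Theorem~\ref{thm:extract} with margin $\gamma'$ and index $(t,\omega,\phi)$, where $t$ is uniform on $[0,T]$, to
\[
f=\cos(\omega q_\cA(t)+\phi),\qquad g=\cos(\omega q_\cB(t)+\phi).
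\]
It suffices to turn a good estimate $h_0$ of $f+g$ into an estimate that satisfies~\eqref{eq:main}, since then $p_k\le P_k$. We may assume $|h_0|\le2$ pointwise. Put $w_t=\ell h_0(t,\cdot,\cdot)/\sqrt2$ and $h(t)=\hat a(w_t)$, and define
\[
y(t)=\big|\tfrac12\Psi(q_\cA(t))+\tfrac12\Psi(q_\cB(t))-w_t\big| .
\]
Because $h_0$ is good and $\rho(x)\le x^2$, we have $\|y\|^2\le\|s\|^2/4+\ell^2\gamma'/2$.

By Taylor's formula, $\Psi(\bar q)$ is within $\sqrt3s^2/(8\ell)$ of $\frac12\Psi(q_\cA)+\frac12\Psi(q_\cB)$. The function $x\mapsto\min\{x^2,R^2\}$ is $2R$-Lipschitz. Lemma~\ref{lem:unfold} therefore gives
\[
\|h-\bar q\|_R^2\le\|y\|^2+\frac{23R^3}{\ell}+\frac{R\|s\|^2}{2\ell}.
\]
If $\|s\|^2\le4R^2$, the right side is at most $\|s\|^2/4+\ell^2\gamma'/2+25R^3/\ell\le\|s\|^2/4+\gamma$. Otherwise,~\eqref{eq:main} holds for every $h$.
\end{IEEEproof}

By Theorem~\ref{thm:attain}, the factor $1/4$ cannot be lowered, for any sizes of the groups. The key length also has the right order. Indeed, the mechanism of Theorem~\ref{thm:attain}-2) makes $P_k$ small with only $O(k)$ bits of randomness in the trajectories.

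Two choices of groups are of particular interest. For neighbors, every $h$ satisfies
\begin{equation}\label{eq:pair}
\|h-q_{i-1}\|_R^2+\|h-q_i\|_R^2\le2\|h-\bar q\|_R^2+\tfrac12\|s_i\|^2 .
\end{equation}
Under~\eqref{eq:main}, the eavesdropper's two errors thus add up to at most $\|s_i\|^2+2\gamma$.

For odd $N$, take the even-numbered and the odd-numbered vehicles. Then $\bar q$ is the centroid of the $q_i$, and the threshold is
\[
\|s_1+s_3+\dots+s_N\|^2/(N+1)^2 .
\]
If these spacing errors are orthogonal and each has mean square $\sigma^2$, the threshold equals $\sigma^2/(2(N+1))$. Unless the two groups can agree on a key, a longer platoon is therefore easier to locate.

\begin{remark}
The proof uses only that each party knows its own real signal. Theorem~\ref{thm:main} therefore applies equally to velocities, accelerations, time-headway spacing errors, and the states of consensus protocols. The auxiliary bits cannot be dropped. One shared secret bit, used as a common offset $\pm R$, forces a large expected error but cannot yield a long key.
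\end{remark}

\subsection{Differential Privacy}
When the trip can be repeated, no auxiliary bits are needed. We say that a mechanism has \emph{positive key rate} if $J$ independent trips yield a key of $\Omega(J)$ bits whose defect tends to zero.

\begin{corollary}\label{cor:rate}
If $\inf_h\E\|h(Z)-\bar q\|_R^2>\frac14\E\|s\|^2$ for some $R$, then the mechanism has positive key rate.
\end{corollary}
\begin{IEEEproof}
Let $3\gamma$ be the difference of the two sides. Let $v(Z)$ be the least conditional mean error given $Z$, so that $\E v(Z)$ is the left side. Concatenate $J$ trips into one, and fix an estimator. Given $Z_1,\dots,Z_J$, its errors on the trips are independent, lie in $[0,R^2]$, and have means at least $v(Z_j)$. By Hoeffding's inequality, their average falls $\gamma$ below the average of the $v(Z_j)$ with probability at most $e^{-2\gamma^2J/R^4}$. Take $k=\lfloor\gamma^2J/R^4\rfloor$. A union bound and the law of large numbers give $P_k\to0$, and Theorem~\ref{thm:main} applies.
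\end{IEEEproof}

We next impose the guarantee of~\cite{zhang} on the eavesdropper's entire observation.

\begin{definition}[Shift Privacy]
Vehicle $i$ is $\Lambda$-private if, for all $t$ and all $\zeta>0$,
\[
\mathrm{TV}\big((p_i(t),Z),\,(p_i(t)+\zeta,Z)\big)\le\zeta/\Lambda .
\]
\end{definition}

This is a Bayesian form of $(0,\delta)$-differential privacy with $\delta=\zeta/\Lambda$. Suppose that the law of $Z$ given $p_i(t)$ is $(0,\zeta/\Lambda_1)$-differentially private for all $\zeta$. Suppose also that a shift by $\zeta$ changes the prior of $p_i(t)$ by at most $\zeta/\Lambda_2$ in total variation. The triangle inequality then gives shift privacy with $1/\Lambda=1/\Lambda_1+1/\Lambda_2$.

\begin{corollary}\label{cor:dp}
If vehicles $i-1$ and $i$ are $\Lambda$-private and do not have positive key rate, then
\[
\E\|s_i\|^2\ge\frac{\Lambda^2}{6}=\frac{\zeta^2}{6\delta^2}.
\]
The constant $1/6$ is optimal.
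\end{corollary}
\begin{IEEEproof}
Let $e$ be the error of any estimate of either position at time $t$. Then
\[
\Prob(x-\zeta<e\le x)=\Prob(e\le x)-\Prob(e+\zeta\le x)\le\zeta/\Lambda .
\]
So $e$ has density at most $1/\Lambda$, and $\E\min\{e^2,\Lambda^2\}\ge\Lambda^2/12$. Apply~\eqref{eq:pair} and Corollary~\ref{cor:rate} with $R=\Lambda$. They give
\[
\Lambda^2/6\le\tfrac12\E\|s_i\|^2+\tfrac12\E\|s_i\|^2 .
\]

For optimality, run~\eqref{eq:ctrl} from fixed virtual initial states, and let $Z$ consist of these states and the broadcasts. Displace each vehicle, from time zero, by an independent constant offset that is uniform on $[-\Lambda/2,\Lambda/2]$. Every vehicle is then $\Lambda$-private. The vehicles are independent given $Z$, so they have no key. By Lemma~\ref{lem:stab}, $\E\|s_i\|^2\le\Lambda^2/6+O(\Delta^2)$ for large $T$.
\end{IEEEproof}

\subsection{Computationally Bounded Eavesdroppers}
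A lightweight scheme might rely on the eavesdropper's limited computing power. Suppose that two groups start without shared secrets, interact only through a transcript $Z$, and can simulate their own vehicles efficiently. Suppose also that their positions lie in a fixed bounded range. The scaled values of $q_\cA$ and $q_\cB$ at a publicly drawn time are then the outputs $X,Y\in[-1,1]$ of a two-party protocol. We let this protocol depend on a security parameter.

\begin{theorem}\label{thm:comp}
The following statements are equivalent.

1) There are a constant $\gamma>0$ and a probabilistic polynomial-time two-party protocol without shared secrets, with outputs $X,Y\in[-1,1]$ and transcript $Z$, such that $\E[XY]$ converges and every polynomial-size circuit family $h$ satisfies
\begin{equation}\label{eq:comp}
\E(X+Y-h(Z))^2\ge\E(X-Y)^2+\gamma
\end{equation}
for all large security parameters.

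2) There is a key-agreement protocol secure against polynomial-size circuits.
\end{theorem}
\begin{IEEEproof}
Given 2), let the parties output their key bits as signs. This gives 1).

For the converse, we use the following special case of Holenstein's theorem~\cite{holenstein}. Let $\varrho<1/4$ be a positive constant. Suppose that two efficient parties output unbiased bits that differ with probability at most $\varrho$. Suppose that every polynomial-size circuit, given the transcript, misses the bit with probability at least $2\varrho$ conditionally on agreement. Then key agreement exists.

Assume $\gamma\le1$. Replace $X$ and $Y$ by independent unbiased roundings to $\pm1$. This changes neither the difference of the two sides of~\eqref{eq:comp} nor the joint law of $Z$ and the signs in~\eqref{eq:quant}. The parties run $n$ independent executions and form one block as in the proof of Theorem~\ref{thm:extract}. They output $U$ and $U'$ multiplied by a public random sign.

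Taking $h=0$ in~\eqref{eq:comp} shows that $\E[XY]>0$. Hence $d$ converges to some $x\in[1/4,1/2]$. For large security parameters, the outputs differ with probability $d^n\le\varrho:=(x+\eta/2)^n$.

Fix a polynomial-size guessing circuit, and put $\nu=\min\{\gamma/24,\eta/8,\varrho/n\}$. Following~\cite{ttv}, we construct a polynomial-size map $Z\mapsto\pi(Z)$ into the probability vectors on $\{\pm1\}^2$. Let $(X^*,Y^*)$ be drawn from $\pi(Z)$, and let $w(Z)=\E[X^*+Y^*\mid Z]$. We require
\[
|\E\psi(X,Y,Z)-\E\psi(X^*,Y^*,Z)|\le\nu
\]
for $\psi=XY$, for $\psi=(X+Y)w(Z)/4$, and for all Boolean circuits $\psi$ up to a fixed polynomial size. That size is chosen large enough to process a block and run the guessing circuit.

Start with the uniform vector. Whenever a test $\psi$ fails, add $\pm(\nu/4)\psi(\cdot,Z)$ to $\pi(Z)$ with the favorable sign, and project onto the simplex. The mean squared distance from $\pi(Z)$ to the indicator vector of $(X,Y)$ falls by at least $\nu^2/4$, or by $\nu^2/8$ with finite precision. It is initially at most $2$. The process therefore stops after a constant number of steps, and $\pi$ has polynomial size.

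Inequality~\eqref{eq:comp} with $h=w$ reads
\[
4\E[XY]-2\E[(X+Y)w]+\E w^2\ge\gamma .
\]
The first two tests turn this into $4\E[X^*Y^*]-\E w^2\ge\gamma-12\nu\ge\gamma/2$. Apply Lemma~\ref{lem:one} to $(X^*,Y^*,Z)$. For large security parameters, it gives $\E F\ge x+3\eta/4$. By Lemma~\ref{lem:block} and~\eqref{eq:n}, in the simulated experiment the outputs agree and the guess is wrong with probability at least $5\varrho$.

Replace the simulated executions by real ones, one at a time, with the other executions and all coins hardwired. Each replacement changes this probability by at most $\nu$. In the real experiment it is therefore at least $4\varrho$, and Holenstein's theorem applies.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:comp} is close in spirit to the dichotomy of~\cite{haitner}, which treats output bits, uniform adversaries, and infinitely many security parameters. Key agreement has no black-box construction from one-way functions~\cite{ir}. Hash functions and block ciphers without shared keys should therefore not be expected to beat the threshold.
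\end{remark}

\section{Numerical Examples}\label{sec:num}
The values in this section are computed in closed form.

\subsection{Size of the Limits}
Consider a root-mean-square spacing error of $0.5$~m. By~\eqref{eq:pair}, the largest root-mean-square error that two neighbors can both force without a key is about $0.35$~m. For ten vehicles with orthogonal spacing errors, the threshold for the centroid is about $0.11$~m.

Shift privacy with $\zeta=1$~m and $\delta=0.01$ corresponds to $\Lambda=100$~m. Without a positive key rate, it requires a root-mean-square spacing error of at least $40.8$~m. This is twice the desired gap used in the simulations of~\cite{zhang}.

\subsection{An Eavesdropper More Accurate Than the Neighbor}
Let two neighbors have offsets $X,Y\in\{\pm1\}$, drawn independently in each time slot as follows. With probability $0.1$, the eavesdropper sees $Z=0$, and $X=Y$ is uniform. Otherwise, $Z=\pm1$ is uniform, and $(X,Y)$ equals $(Z,Z)$, $(1,-1)$, or $(-1,1)$ with probabilities $0.8$, $0.1$, and $0.1$.

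The mean-square spacing error is $0.72$. The eavesdropper estimates either offset with mean-square error $0.424$, whereas the neighbor achieves only $0.590$. She guesses either sign with error probability $0.14$, against $0.18$ for the neighbor. She can therefore simulate each vehicle's view of the other, and neither one-way key agreement nor a fuzzy extractor can succeed. Her error for the midpoint, however, is $0.244>0.72/4$. Corollary~\ref{cor:rate}, with $R=2$, gives a positive key rate.

The randomness of the quantizer matters here. The repetition step creates an advantage when $\E F>d$. Deterministic rounding to the signs gives $\E F=0.1<d=0.18$. The quantizer~\eqref{eq:quant} with $\epsilon=1/2$ gives $\E F\approx0.434>d=0.42$.

\section{Conclusion}\label{sec:conc}
This paper has located the boundary between lightweight privacy and cryptography in platoon control, for passive eavesdroppers and mean-square position error. Private offsets and a deterministic quantizer hide the midpoint of two vehicles up to half of their root-mean-square spacing error. Any mechanism that does better by a fixed margin, and that withstands a large number $k$ of auxiliary bits, yields a secret key of length proportional to $k$. The probabilistic quantizer extracts this key without knowledge of the mechanism. The same threshold governs shift privacy under repeated trips, and privacy of bounded signals against efficient eavesdroppers. The best dependence of the key length on the margin remains open.

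\end{document}
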